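# THE QUADRATIC BOUND FOR THE LEXICOGRAPHIC CONSTRAINT-BY-CONSTRAINT ALGORITHM IN SIGN-INVARIANT MODELS EXTENDS TO NO HIGHER MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lexicographic Parametric Constraint-By-Constraint algorithm solves a linear program with $d$ nonnegative variables and $m\ge d$ matrix constraints in an expected $O(d^2)$ pivots, under every regular distribution which is invariant under sign changes of rows and columns. We show that these assumptions say essentially nothing more about the upper tail. Up to constant factors, and over an exponentially long range, every monotone tail profile compatible with the mean is reached by some such distribution. In particular, every moment of order greater than one can be exponential in $d$, even when $m=d$.

The expensive instances can also be made feasible. For $d\le m\le(1+\alpha)d$, where $\alpha>0$ is a small constant, the largest possible expected number of pivots conditional on feasibility is $\Theta(d^2/\Pr[\text{feasible}])$. For general $m\ge d$ it is polynomial in $d$ if and only if $m-d=O(\sqrt{d\log d})$. Finally, with the original starting objective $(1,\dots,1)$ and $m>d$, the unconditional mean itself can be exponential.

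## 1. Introduction

A sign-invariant model generates a linear program by fixing a set of hyperplanes and choosing the sense of each inequality at random. Adler [A] and Haimovich [H] proved that parametric paths are short on the average in such models. Adler, Karp and Shamir [AKS1] analyzed a complete Simplex variant, the Parametric Constraint-By-Constraint (PCBC) algorithm, and bounded its expected number of pivots by $2(d+1)1.5^d$. With a lexicographic starting objective they reduced the bound to $2(d+1)^2$ [AKS2]. Todd [T] and Adler and Megiddo [AM] obtained quadratic bounds for the lexicographic Self-Dual method, and [AM] also gives a quadratic lower bound under stronger assumptions.

These results concern the mean. The closing discussion of [AKS1] points out why the mean may be misleading: once $m$ is appreciably larger than $d$, almost all instances are infeasible, and the rare feasible ones may be much harder. Let $N$ be the number of pivots of the lexicographic algorithm. The bound on the mean gives only

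$$\Pr[N\ge L]\le \frac{2(d+1)^2}{L},\qquad E[N\mid\text{feasible}]\le\frac{2(d+1)^2}{\Pr[\text{feasible}]}.\tag{1}$$

Both estimates look wasteful, since each charges the whole mean to a rare event. Worst-case examples for parametric rules [Mu], [G], [AZ], [Bl] do not decide whether they are. A deformed $l$-cube has a path with $2^l$ vertices, but random signs select it with probability $4^{-l}$. It therefore contributes almost nothing to the mean, and only a constant to the second moment.

In this paper we construct models in which a constant fraction of the quadratic mean comes from exponentially rare instances. For all large $d$ and all $m\ge d$, a single model satisfies $\Pr[N\ge L]\ge\alpha d/L$ for every $L$ between $d^2$ and $2^{\alpha d}$. Integrating over $L$ shows that the numerator cannot be of larger order. This is a special case of a result for general tail profiles, and it makes every moment of order greater than one exponential (Section 5).

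We then show that the second inequality in (1) is tight up to a constant factor for $d\le m\le(1+\alpha)d$. We also determine for which $m\ge d$ the conditional mean is guaranteed to be polynomial in $d$ (Section 6).

Finally we return to the starting objective $e=(1,\dots,1)$, for which [AKS1] left open the possibility of a polynomial bound. A short separate argument excludes it (Section 7).

Our main construction uses the oriented matroids of Lawrence and Weinberg [LW]. The feasibility test in Section 3 is a form of the "top travel" of Ramírez Alfonsín [RA]. The reflection which doubles our paths is in the spirit of Klee and Minty [KM]. The additional point is that doubling can be made to occur at *typical* vertices of the arrangement, so that none of the expectation is lost.

## 2. Preliminaries

We consider the problem

$$\min c^Tx,\qquad Ax\ge b,\quad x\ge0,\qquad A\in R^{m\times d},$$

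with $m\ge d$ and $n:=m+d$. Throughout, $d$ is sufficiently large. The letter $\alpha$ denotes a positive absolute constant, which may change from one statement to the next.

A model is *Row Sign Invariant* (RSI) if it is invariant under negating any rows of $[A,b]$. It is *Extended Sign Invariant* (ESI) if it is also invariant under negating any columns of $\left[\begin{smallmatrix}c^T\\A\end{smallmatrix}\right]$. It is *regular* if, with probability one, all square submatrices of $\left[\begin{smallmatrix}c^T&0\\A&b\end{smallmatrix}\right]$ except the corner entry are nonsingular.

We describe data by affine functions $h_0\equiv1,h_1,\dots,h_{n+1}$ on a $d$-dimensional affine space. A vector $\sigma\in\{\pm1\}^n$ defines the *instance*

$$\min h_{n+1}\quad\text{s.t.}\quad\sigma_uh_u\ge0,\quad u=1,\dots,n,$$

whose variables are $x_i=\sigma_ih_i$, $1\le i\le d$. A uniformly random $\sigma$ gives an ESI model, and a mixture of such models is again ESI. Our constructions rely on finitely many strict inequalities, so a small perturbation makes them regular.

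In every regular ESI model, the probabilities that the instance is feasible and that it has an optimal solution are

$$P_f=2^{-n}\sum_{i=0}^d\binom ni,\qquad P_o=2^{-n}\binom nd .$$

The first formula counts the cells of the arrangement. The second holds because each vertex is optimal in exactly one cell (see [AKS1]).

The PCBC algorithm has a starting objective $f$ and adds the matrix constraints in their given order. We call the stage which adds constraint $k$ *stage $k$*. Let $X$ be the polyhedron of the constraints already present. Starting at the minimizer of $f$ in $X$, the algorithm follows the minimizers of $f-\theta\sigma_kh_k$ as $\theta$ increases from $0$, until constraint $k$ is satisfied. If this never happens, the instance is infeasible. A last parametric stage passes from $f$ to $c$.

The *lexicographic* algorithm takes $f=\sum_{i=1}^d\varepsilon^ix_i$ with $\varepsilon>0$ sufficiently small. We denote its number of pivots by $N$. By [AKS2], $E[N]\le2(d+1)^2$ in every regular ESI model.

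**Lemma 1:** Suppose a point of $X$ violates constraint $k$ and minimizes $f-\theta\sigma_kh_k$ in $X$ for some $\theta>0$. Then the algorithm passes through it in stage $k$.

**Proof:** The stage is reached, because $X$ is nonempty. The point lies on the path of minimizers. The function $\sigma_kh_k$ increases along this path, and the algorithm follows the path as long as $\sigma_kh_k<0$. ∎

## 3. Linear Programs Generated by Sign Tables

Call $0,1,\dots,n+1$ *positions*, and let *gap $u$* lie between positions $u$ and $u+1$. A *sign table* assigns a sign $\gamma_i(u)$ to each row $i\ge0$ and each gap $0\le u\le n$. For a large number $K$ put

$$s_i(u):=\prod_{0\le v<u}\gamma_i(v),\qquad h_u(y):=\sum_{i=0}^d s_i(u)K^{iu}y_i ,$$

and restrict these functions to the affine space $\{y\in R^{d+1}\mid h_0(y)=1\}$.

For an instance $\sigma$, set $\sigma_0:=1$, $\sigma_{n+1}:=-1$ and $\tau_u:=\sigma_u\sigma_{u+1}$. The *scan* of $\sigma$ is defined by $r_0=0$ and

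$$r_{u+1}=\begin{cases}r_u&\text{if }\tau_u=\gamma_{r_u}(u),\\ r_u+1&\text{otherwise.}\end{cases}$$

In the second case we say that the scan *misses* at gap $u$. Below, $[u\in T]$ is $1$ if $u\in T$ and $0$ otherwise.

**Lemma 2:** For $K$ sufficiently large, any $d+1$ of the functions $h_u$ are linearly independent, and the following hold.

(1) Let $T\subseteq\{1,\dots,n\}$ with $|T|=d$, and let $v_T$ be the point at which $h_u=0$ for all $u\in T$. Put $i(u):=|T\cap[1,u]|$ and

$$p_0:=1,\qquad p_{u+1}:=(-1)^{[u\in T]}\,\gamma_{i(u)}(u)\,p_u .$$

Then $h_u(v_T)$ has sign $p_u$ for every $u\notin T$.

(2) For $u_0<\dots<u_{d+1}$, the dependence $\sum_r\lambda_rh_{u_r}=0$ satisfies

$$\operatorname{sign}(\lambda_r\lambda_{r+1})=-\prod_{u_r\le v<u_{r+1}}\gamma_r(v).$$

(3) If $r_n\le d$, the instance is feasible. If $r_n=d$ and $r_{n+1}=d+1$, it has an optimal solution.

**Proof:** Let $u_0<\dots<u_d$. By the rearrangement inequality, the diagonal term of the determinant of $h_{u_0},\dots,h_{u_d}$ has a higher power of $K$ than every other term. So the determinant has sign $\prod_is_i(u_i)$.

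(1) Let $t_1<\dots<t_i$ be the elements of $T$ below $u$. By Cramer's rule, $h_u(v_T)/h_0(v_T)$ has sign

$$(-1)^is_i(u)\prod_{r=1}^is_{r-1}(t_r)s_r(t_r).$$

This expression, taken for all $u$, satisfies the recursion for $p_u$.

(2) We may take $\lambda_r$ to be $(-1)^r$ times the determinant which omits $u_r$. The diagonals for $r$ and $r+1$ differ only in row $r$, where their signs are $s_r(u_{r+1})$ and $s_r(u_r)$.

(3) Let $u_i$ be the first position with $r_u=i$. The product $\sigma_us_i(u)$ is constant on the positions with $r_u=i$. For $i\le r_n$, give $y_i$ this sign and the magnitude $\prod_{l=1}^iK^{1/2-u_l}$. Set the other coordinates to zero. For each $u\le n$, term $r_u$ dominates the sum $h_u(y)$, so $\sigma_uh_u(y)>0$. Dividing $y$ by $h_0(y)$ gives a feasible point.

In the second case $u_{d+1}=n+1$. By (2), the dependence on $u_0,\dots,u_{d+1}$ can be normalized to have signs $\sigma_{u_r}$. Thus $h_{n+1}$ is a positive combination of $h_0$ and of functions $\sigma_uh_u$. It is therefore bounded below on the feasible set. ∎

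## 4. The Construction

Define

$$q:=\lfloor d/20\rfloor,\quad R:=d-4q,\quad g:=d+3q,\quad F:=d+5q,\quad I:=\{g+1,\dots,F\}.$$

The matrix constraints are given to the algorithm in the following order: first $I$, then $d+1,\dots,g$, then $F+1,\dots,n$.

Fix an integer $0\le w\le q/4$. Group the positions $g+1,\dots,g+2w$ into $w$ consecutive *pairs*. Let $\chi(i)$ be $+,+,-,-$ for $i\equiv0,1,2,3\pmod4$, so that $\chi(i+2)=-\chi(i)$. The sign table is

$$\gamma_i(u)=\begin{cases}(-1)^i&u=d,\\ \chi(i)&g<u\le g+2w,\\ +1&\text{otherwise.}\end{cases}$$

We count pivots by means of *certificates*. A certificate is a quadruple $(j,k,T,t)$ such that

- $R<j\le R+q$, $\ d<k\le g$, and $F-q<t\le F$;
- $\{1,\dots,j-1\}\cup\{t\}\subseteq T\subseteq(\{1,\dots,k-1\}\cup I)\setminus\{j\}$;
- $|T|=d$ and $|T\cap[1,g]|\equiv0\pmod4$.

It will describe an edge which is used in stage $k$ and is obtained by relaxing constraint $t$ at $v_T$. Its *filling* $\xi\in\{0,1\}^{2w}$ is the indicator vector of $T$ on the paired positions.

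Put $\kappa_u:=-1$ if $d<u\le k$, or $u$ is the second position of a pair, or $u>t$. Otherwise put $\kappa_u:=1$. With $p_u$ as in Lemma 2, the certificate is *valid* for $\sigma$ if

$$\sigma_u=\begin{cases}\kappa_up_u&u\in T\cup\{k\},\\ p_u&\text{otherwise}\end{cases}\qquad\text{for all }u\in(\{j,\dots,k\}\cup I)\setminus\{t\}.\tag{2}$$

This event has probability $2^{-(k-j+2q)}$.

**Lemma 3:** $N$ is at least half the number of valid certificates.

**Proof:** Take a valid certificate. By Lemma 2(1), $v_T$ is a nondegenerate vertex of the polyhedron $X$ of stage $k$. It violates constraint $k$, since $\kappa_k=-1$.

Consider the dependence on the $d+2$ positions $D:=\{0,j,k\}\cup(T\setminus\{t\})$. Put $i'(u):=|D\cap[0,u]|-1$ and

$$p'_j:=-p_j,\qquad p'_{u+1}:=(-1)^{[u\in D]}\,\gamma_{i'(u)}(u)\,p'_u .$$

By Lemma 2(2), the dependence can be normalized so that the coefficient of $h_u$ has sign $p'_u$ for all $u\in D$ with $u\ge j$.

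The difference $i'(u)-i(u)$ is $1$ for $j\le u<k$, is $2$ for $k\le u<t$, and is $1$ for $u\ge t$. Hence the product $p_up'_u$ changes sign between $u$ and $u+1$ exactly when $u\in\{j,d,k,t\}$ or $g<u\le g+2w$. It follows that $p'_u=\kappa_up_u$ for $j<u\le F$. By (2), the dependence can now be written as

$$\sigma_jh_j=\theta\sigma_kh_k+\sum_{u\in T\setminus\{t\},\ u>j}\lambda_u\sigma_uh_u+\sum_{0\le u<j}\mu_uh_u,\qquad\theta>0,\ \lambda_u>0 .$$

Expand $f$ in the basis formed by $h_0$, $\sigma_kh_k$ and the functions $\sigma_uh_u$, $u\in T\setminus\{t\}$. The coefficients are

- $\varepsilon^j\theta+O(\varepsilon^{j+1})$ for $\sigma_kh_k$;
- $\varepsilon^j\lambda_u+O(\varepsilon^{j+1})$ for $\sigma_uh_u$ with $u\in T\setminus\{t\}$, $u>j$;
- $\varepsilon^u+O(\varepsilon^j)$ for $\sigma_uh_u$ with $1\le u<j$.

All of them are positive. So for some $\theta'>0$, the minimizers of $f-\theta'\sigma_kh_k$ in $X$ form the edge at $v_T$ on which $T\setminus\{t\}$ is tight. By Lemma 1 the algorithm pivots along this edge.

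The stage, the edge and the endpoint $v_T$ determine the certificate. So each pivot is counted at most twice. ∎

Let $V_\xi$ be the number of valid certificates with filling $\xi$.

**Lemma 4:** For every filling, $E[V_\xi]\ge 4^{-w}q^2/10$.

**Proof:** Fix $j$ and $t$, and put $\ell:=d-j+1$, so that $3q<\ell\le4q$. Toss fair coins for the positions $j+1,\dots,d$, then for $I$, then for $d+1,\dots,g$. Associate with $(j,k,T,t)$ the event that the first $\ell+1$ heads are the elements of $T$ above $j$, followed by $k$. These events are disjoint. Each has probability $2^{-(k-j+2q)}$, which is the probability that its certificate is valid.

Condition on the paired coins showing $\xi$ and on coin $t$ showing heads. This has probability $4^{-w}/2$. One of the associated events then occurs provided that

(i) the first $\ell-1+2q$ coins contain at most $\ell$ heads;

(ii) all $\ell-1+5q$ coins contain more than $\ell$ heads;

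(iii) the number of heads in $I$ is congruent to $d$ modulo $4$.

The conditional mean of the count in (i) is at most $\ell-q/4+1$, and that in (ii) is at least $\ell+q/4-1$. By Chebyshev's inequality both conditions hold with probability $1-O(1/q)$. At least $q$ coins of $I$ remain free, so (iii) has probability $1/4+o(1)$. Hence all three hold with probability at least $1/5$. Summing over the $q^2$ choices of $(j,t)$ proves the lemma. ∎

**Lemma 5:** For every instance and every filling, $V_\xi\le16q^2$.

**Proof:** First fix $j,k,t$, and reconstruct $T$ from left to right. On reaching position $u$ we know $p_u$. Membership in $T$ is already known outside the ranges $j<u<k$ and $g+2w<u\le F$, and also at $u=t$.

If $d<u<k$ or $u>t$, then $\sigma_u=(-1)^{[u\in T]}p_u$. If $j<u<d$ or $g+2w<u<t-1$, then $\sigma_{u+1}=(-1)^{[u\in T]}p_u$. So only the positions $d$ and $t-1$ leave a choice, and there are at most four sets $T$.

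Next take valid certificates $(j,k,T,t)$ and $(j',k',T',t')$ with $k<k'$. The point $v_T$ minimizes $f-\theta'\sigma_kh_k$ in the polyhedron of stage $k$, and it violates constraint $k$. The point $v_{T'}$ lies in that polyhedron and satisfies constraint $k$. Therefore $f(v_{T'})>f(v_T)$.

These two values have exact orders $\varepsilon^{j'}$ and $\varepsilon^j$, so $j'\le j$. Thus distinct pairs $(j,k)$ which occur have distinct differences $k-j$, and there are at most $4q$ of them. Finally, there are $q$ choices of $t$. ∎

Call $(\tau_{g+1},\dots,\tau_{g+2w})$ the *word* of the instance. Consider a valid certificate and a pair $(u,u+1)$ with filling $(\xi',\xi'')$. Let $i$ be the number of elements of $T$ before the pair, which we call its *row*. By (2),

$$\sigma_u=p_u,\qquad\sigma_{u+1}=(-1)^{\xi''}p_{u+1},\qquad\sigma_{u+2}=p_{u+2}.$$

Hence

$$(\tau_u,\tau_{u+1})=\big((-1)^{\xi'+\xi''}\chi(i+\xi'),\ \chi(i+\xi'+\xi'')\big).\tag{3}$$

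| Row mod 4 | 00 | 10 | 01 | 11 |
|---|---|---|---|---|
| 0 | $++$ | $-+$ | $-+$ | $+-$ |
| 1 | $++$ | $+-$ | $--$ | $--$ |

*Table 1: The letters produced by a pair. Adding 2 to the row negates both letters.*

The first pair has row $0$ modulo $4$, so (3) assigns a word $W(\xi)$ to every filling. We have $V_\xi=0$ unless the instance has word $W(\xi)$.

In an even row, the fillings $10$ and $01$ produce the same letters and lead to the same next row. This coincidence is the source of the long paths.

## 5. Analysis of the Tail

Let $M_w(\omega)$ be the number of fillings with word $\omega$. Condition on the instance having a word $\omega$ with $M:=M_w(\omega)>0$. This event has probability $4^{-w}$. By Lemma 4, the number $V$ of valid certificates has conditional mean at least $Mq^2/10$. By Lemma 5, $V\le16Mq^2$. Hence $V\ge Mq^2/20$ with conditional probability at least $1/320$. Lemma 3 now gives

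$$\Pr[N\ge2^iq^2/40]\ge\frac1{320}\Pr[M_w(\omega)\ge2^i],$$

where $\omega$ is a uniformly random word of length $2w$.

Let $\pi_1\ge\pi_2\ge\dots\ge0$ have sum at most one. Choose the parameter $w$ at random, giving each value $1\le w\le q/4$ probability at least $\pi_{\lceil w/4\rceil}/4$. For $1\le i\le q/16$ the resulting model satisfies

$$\Pr[N\ge2^iq^2/40]\ge\frac{\pi_i}{1280}\sum_{w=1}^{4i}\Pr[M_w(\omega)\ge2^i]\ge\frac{\pi_i2^{-i}}{10240}.$$

The last step is Lemma A of the Appendix. We have proved:

**Theorem 1:** Let $m\ge d$, and let $\pi_1\ge\pi_2\ge\dots\ge0$ satisfy $\sum_i\pi_i\le1$. There is a regular ESI model in which

$$\Pr[N\ge\alpha2^id^2]\ge\alpha\,\pi_i\,2^{-i}\qquad\text{for all integers }1\le i\le\alpha d .$$

A bound on $\sum_i\pi_i$ over this range is also necessary. Indeed, every regular ESI model satisfies

$$\sum_{i\ge1}2^i\Pr[N\ge\alpha2^id^2]\le\frac{2E[N]}{\alpha d^2}=O(1).$$

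So for nonincreasing profiles $\pi$ in this range, the bound on the mean is the only restriction, up to constant factors.

**Corollary 1:** For every $m\ge d$ there is a regular ESI model in which

$$\Pr[N\ge L]\ge\alpha d/L\qquad\text{for all }d^2\le L\le2^{\alpha d}.$$

In this model $E[N^\beta]\ge2^{\alpha(\beta-1)d}$ for every $\beta>1$. In particular, the variance is exponential in $d$.

**Proof:** Apply Theorem 1 with $\pi$ uniform on $1,\dots,\lfloor\alpha d\rfloor$, and take the least $i$ with $\alpha2^id^2\ge L$. This gives the first claim, with a smaller constant. The second follows by taking $L=2^{\alpha d}$. ∎

## 6. Analysis of the Feasible Instances

We now arrange that the instances with valid certificates tend to be feasible. By Lemma 2(3), this requires a scan with few misses. The words $W(\xi)$ are not uniformly distributed, and we shall use a free part of the table to predict their letters.

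Call the entries $\gamma_i(u)$ with $i<R$ and $R\le u<F$ *low*. Every certificate has $\{1,\dots,R\}\subseteq T$, so the recursions for $p$ and $p'$ never read a low entry. Nor do we need them at gap $n$. We may therefore change all these entries without affecting (2), (3) or Lemmas 3 and 4.

Let $w=3\nu$ with $0\le\nu\le q/12$, and divide the pairs into $\nu$ consecutive triples. Each triple produces six letters. The gaps of the last five form a *window*. Independently for each window, choose a uniform sign $\zeta$ and a uniform residue $\varphi$ modulo $4$. In row $i<R$, give the window the entries

$$\zeta\cdot\big((-1)^r,\ \chi(r),\ -\chi(r),\ \chi(r),\ -(-1)^r\big),\qquad r=i+\varphi .\tag{4}$$

Every other gap $R\le u<F$ receives an independent uniform sign, common to its low entries. Gap $n$ receives such a sign in all rows.

Let $\tilde r$ be the scan obtained by using the formulas for the low entries in *all* rows of the gaps $R\le u<F$. If $\tilde r_F<R$, it coincides with the true scan.

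Fix a certificate and condition on its validity. Outside the windows, the misses of $\tilde r$ are independent fair bits. For $u<R$ and $F\le u<n$ this holds because (2) leaves $\sigma_1,\dots,\sigma_R$ and $\sigma_{F+1},\dots,\sigma_n$ free. At the other gaps it holds because of the random entries.

In each window, the sum of $\varphi$ and the row in which the scan enters is a fresh uniform residue. So the misses inside the windows are independent of those outside. Their distribution depends on the certificate only through its filling.

By Lemma 4, each filling has weight at least $4^{-w}q^2/10$. Summing over the certificates and using Lemma 3 gives

$$E[N\cdot1_{\text{feasible}}]\ge\frac{q^2}{20}\Pr[\tilde r_n\le d,\ \tilde r_F<R],\tag{5}$$

where on the right the filling is uniformly random.

By Lemma B of the Appendix, the numbers $Y_1,\dots,Y_\nu$ of misses in the windows are then independent, and each has mean $5/2-1/16$. Thus $\tilde r_n$ is distributed as

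$$Z:=Y_1+\dots+Y_\nu+\mathrm{Bin}(n-5\nu,\tfrac12),$$

with independent summands.

Condition on the $Y_i$ and on a value $Z\le d$. The remaining misses are placed uniformly among the $n-5\nu$ other gaps below $n$. So the conditional mean of $\tilde r_F$ is at most

$$5\nu+dF/n\le q/2+F/2\le0.65\,d .$$

Since $R\ge0.8\,d$, Markov's inequality shows that $\tilde r_F<R$ with conditional probability at least $1/6$.

To obtain an optimal solution we require $\tilde r_n=d$ and one further miss, at gap $n$. That miss has probability $1/2$. So (5) and its analogue for optimality yield

$$E[N\mid\text{feasible}]\ge\frac{q^2}{120}\cdot\frac{\Pr[Z\le d]}{P_f},\qquad E[N\mid\text{optimal}]\ge\frac{q^2}{240}\cdot\frac{\Pr[Z=d]}{P_o}.\tag{6}$$

If $m-d\le d/2000$, choose $\nu=8(m-d)$. Then $E[Z]=d$, and Lemma C(1) gives $\Pr[Z\le d]\ge\alpha$ and $\Pr[Z=d]\ge\alpha/\sqrt d$. For general $m\ge d$, choose $\nu$ as in Lemma C(2) and use $P_f\le(d+1)P_o$. Both choices satisfy $\nu\le q/12$.

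Let $\rho_f(m,d)$ and $\rho_o(m,d)$ be the suprema, over all regular ESI models, of the two conditional expectations in (6). Together with the bound of [AKS2], we have proved:

**Theorem 2:**

(1) For $d\le m\le d+d/2000$,

$$\frac{\alpha d^2}{P_f}\le\rho_f(m,d)\le\frac{2(d+1)^2}{P_f},\qquad\frac{\alpha d^{3/2}}{P_o}\le\rho_o(m,d)\le\frac{2(d+1)^2}{P_o}.$$

(2) For every $m\ge d$, both $\rho_f(m,d)$ and $\rho_o(m,d)$ are at least

$$\alpha d\,\exp\big(\alpha d(1-d/m)^2\big).$$

When $m=d+\lfloor d/2000\rfloor$, the feasible instances have exponentially small probability. In our model they nevertheless account for a constant fraction of the expected number of pivots.

**Corollary 2:** Let $m=m(d)\ge d$. Each of $\rho_f(m,d)$ and $\rho_o(m,d)$ is bounded by a polynomial in $d$ if and only if $m-d=O(\sqrt{d\log d})$.

**Proof:** The entropy estimate for binomial coefficients gives

$$P_f\ge P_o\ge(n+1)^{-1}\exp\big(-(m-d)^2/n\big),$$

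which proves sufficiency. Necessity follows from Theorem 2(2), since

$$d(1-d/m)^2\ge\tfrac14\min\{d,(m-d)^2/d\}.$$

∎

## 7. The Starting Objective $e$

For $f=e^Tx$, the bounds of [AKS1] on the mean are $2(d+1)1.5^d$ in ESI models and $(d+1)2^{d+1}$ in RSI models. We show that neither can be made subexponential. We use Goldfarb's theorem [G], [AZ]: for every $l\ge2$, some combinatorial $l$-cube has a planar projection with $2^l$ vertices.

Write this cube in its slack variables as $Q=\{x\in R^{2l}\mid Bx=b',\ x\ge0\}$, where $B$ has $l$ rows. Each vertex uniquely minimizes an open set of combinations of the two projection coordinates. For at least half of the vertices, the first coefficient can be taken to be nonzero and of a common sign. So there are vectors $f',f''$ and $2^{l-1}$ vertices, each of which uniquely minimizes $(f'+\mu f'')^Tx$ for some $\mu$.

By subtracting a multiple of $f''$ from $f'$, we make all these $\mu$ positive. Since $Q$ is bounded, the row space of $B$ contains a positive vector. After adding a multiple of it to $f'$ and rescaling the variables, we may assume $f'=e$.

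**The columns.** Let $l=\lfloor d/4\rfloor$. Form $\tilde B$ from two copies of each column of $B$, and pad it with zero columns to width $d$. For a small $\eta>0$, let $a\in R^d$ have entries $1-\eta f''_j$ and $1-\eta f''_j-\eta^2$ on the two copies of column $j$, and zero on the padding. The columns of $\tilde B$ and the corresponding entries of $a$ will be negated at random.

Take one of the chosen vertices, with parameter $\mu$, and put $\theta=\mu/(\mu+\eta)$. In the objective $\frac{\mu+\eta}{\eta}(e-\theta a)$, unnegated copies of column $j$ cost $1+\mu f''_j$ and $1+\mu f''_j+\mu\eta$ respectively. The costs of the negated copies and of the padding tend to infinity as $\eta\to0$.

With probability $(3/4)^l$, each of the $l$ basic columns of the vertex has an unnegated copy. Take the first such copy of each. For small $\eta$ this gives a basis of $\tilde Bx=b'$ with positive basic values and positive reduced costs.

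**The rows.** Let $\Gamma$ be a $2l\times l$ matrix whose $l\times l$ minors are nonzero. The first $2l$ matrix constraints are $\Gamma\tilde Bx\ge\Gamma b'$. The next is $a^Tx\ge L$, with $L$ large. The remaining data are arbitrary.

Any $l$ of the first $2l$ constraints, taken as equations, are equivalent to $\tilde Bx=b'$. Perturb the data generically. For each of the $\binom{2l}{l}$ choices of equations, the basis above keeps its positive values and reduced costs. The multipliers of the chosen rows and the slacks of the other $l$ rows are now nonzero. So one of the $4^l$ choices of senses for these rows makes the basic solution the unique minimizer of $(e-\theta a)^Tx$.

With probability $1/2$ the next constraint keeps its sense, and then all these points violate it. By Lemma 1, the expected number of vertices visited in its stage is at least

$$\frac12\cdot2^{l-1}\Big(\frac34\Big)^l\binom{2l}l4^{-l}.$$

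For an RSI model no columns need to be negated. We take $l=\lfloor d/2\rfloor$ and one copy of each column, and the factor $(3/4)^l$ disappears. This proves:

**Theorem 3:** Let $m>d$. With starting objective $e$, the expected number of pivots of the PCBC algorithm is at least $\alpha\,1.5^{d/4}/\sqrt d$ in some regular ESI model. It is at least $\alpha\,2^{d/2}/\sqrt d$ in some regular RSI model.

By scaling the variables, the same holds for every positive starting objective which is fixed before the model is chosen.

## 8. Summary and Discussion

The following table compares our lower bounds with the upper bounds which follow from [AKS1] and [AKS2].

| Start | Quantity | Upper bound | Reached by some model |
|---|---|---|---|
| lexicographic | $\min_L L\Pr[N\ge L]$ over $d^2\le L\le2^{\alpha d}$ | $O(d)$ | $\Omega(d)$ |
| lexicographic | mean given feasibility, $m\le(1+\alpha)d$ | $O(d^2/P_f)$ | $\Omega(d^2/P_f)$ |
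| lexicographic | mean given optimality, $m\le(1+\alpha)d$ | $O(d^2/P_o)$ | $\Omega(d^{3/2}/P_o)$ |
| $e$ | mean, $m>d$ | $O(d\,1.5^d)$ | $\Omega(1.5^{d/4}/\sqrt d)$ |

*Table 2: Bounds for the PCBC algorithm in regular ESI models with $m\ge d$.*

Adler, Karp and Shamir regarded these models as informative only when $m$ and $d$ have the same order of magnitude. For the behavior of the lexicographic algorithm on solvable problems, Corollary 2 shows that much more is needed: the two dimensions must agree to within $O(\sqrt{d\log d})$. Even when $m=d$, the model gives no polynomial bound on the variance.

Our examples use coefficients of very different magnitudes and a prescribed order of the constraints. They say nothing about Gaussian data, or about a variant which first permutes the constraints at random. We have not optimized the constants. The largest range of $m$ in which Theorem 2(1) holds, and the true bases of the exponentials in Theorem 3, remain undetermined.

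## APPENDIX

**Lemma A:** For uniformly random words $\omega$ and every integer $i\ge1$,

$$\sum_{w=1}^{4i}\Pr[M_w(\omega)\ge2^i]\ge2^{-i}/8 .$$

**Proof:** Fill $4i$ pairs uniformly at random. Let $M^*_w$ be the value of $M_w$ at the word of the first $w$ pairs. A word $\omega$ arises in this way with probability $4^{-w}M_w(\omega)$. Hence

$$\Pr[M_w(\omega)\ge2^i]\ge2^{-i-2}\Pr[2^i\le M^*_w<2^{i+2}].$$

Call a pair *mixed* if its filling is $10$ or $01$. Exactly the mixed pairs change the parity of the row. So the first, third, fifth, ... mixed pairs have even rows. By Table 1, any subset of these can be reversed without changing the word. With probability at least $1/2$ there are at least $2i$ mixed pairs, and then $M^*_{4i}\ge2^i$.

Also $M_0^*=1$ and $M^*_{w+1}\le4M^*_w$, because a prefix of a filling determines the corresponding prefix of its word. So whenever $M^*_{4i}\ge2^i$, some $M^*_w$ with $1\le w\le4i$ lies in $[2^i,2^{i+2})$. Summing over $w$ proves the lemma. ∎

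**Lemma B:** For a uniformly random filling, the variables $Y_1,\dots,Y_\nu$ of Section 6 are independent, and each satisfies

$$E[z^Y]=\Big(\frac{1+z}2\Big)^5+\frac{(1-z^2)(2-z+z^2)}{64}.$$

In particular, $E[Y]=5/2-1/16$.

**Proof:** Condition on everything which precedes a triple. Multiply the five letters of its window by $\zeta$, and call the results $\omega_1,\dots,\omega_5$. They are to be compared with (4) without the factor $\zeta$.

The row $i$ after the first pair of the triple has uniform parity. Negating all letters amounts to adding $2$ to $i$. So we may take $i$ to be uniform modulo $4$, with $\omega_1=\chi(i)$.

Suppose $\omega_1=+$, so that $i$ is $0$ or $1$. By Table 1, $(\omega_2,\omega_3)$ is uniform, and there are three cases.

- If it is $++$ or $--$, the next row is uniform on $\{0,1\}$ or on $\{2,3\}$. So $(\omega_4,\omega_5)$ is uniform.
- If it is $-+$, the next row is $1$. So $(\omega_4,\omega_5)$ is $++$, $+-$, $--$ with probabilities $\frac14,\frac14,\frac12$.
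- If it is $+-$, the next row is $2$. So $(\omega_4,\omega_5)$ is $--$, $-+$, $+-$ with probabilities $\frac14,\frac14,\frac12$.

The case $\omega_1=-$ follows by negation. Thus the first four letters are uniform. If $\omega_2,\omega_3,\omega_4$ alternate in sign, then $\omega_5=-\omega_1$. Otherwise $\omega_5$ is uniform.

Now follow the shifted row $r$ of the scan, which is initially uniform modulo $4$. After the first letter, $(-1)^r=\omega_1$. This new $r$ is uniform, and it is independent of whether the first letter was missed.

Starting from $r=0,1,2,3$, the letters $+-+$ cause $0,0,2,1$ misses respectively. The letters $-+-$ cause $2,1,0,0$ misses. After $\mu$ such misses, the last entry of (4) equals $-\omega_1(-1)^\mu$. So the fifth letter is missed exactly when $\mu$ is odd.

Five uniform letters would give the generating function $((1+z)/2)^5$. In the alternating case, which has probability $1/4$, the factor of the fifth letter changes by $(-1)^\mu(1-z)/2$. The total change is therefore

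$$\frac{1+z}2\cdot\frac14\cdot\frac{2-z+z^2}4\cdot\frac{1-z}2 .$$

The distribution does not depend on the conditioning, which proves independence. ∎

**Lemma C:** Let $m\ge d$, let $Z$ be as in Section 6, and put $\delta:=1-d/m$.

(1) If $\nu=8(m-d)\le d/250$, then $\Pr[Z=x]\ge\alpha/\sqrt d$ for every integer $x$ with $d-\sqrt d\le x\le d$.

(2) If $\nu=\lfloor\delta d/2100\rfloor$, then $\Pr[Z=d]\ge\alpha P_o\exp(\alpha\delta^2d)$.

**Proof:** Put $S:=Y_1+\dots+Y_\nu$ and $G:=5\nu$.

(1) We have $E[Z]=n/2-\nu/16=d$ and $\operatorname{Var}S\le25\nu/4\le d/2$. So $|S-E[S]|\le\sqrt d$ with probability at least $1/2$. In that case $x-S$ lies within $2\sqrt d$ of the mean of the binomial summand. That summand has between $d$ and $3d$ trials, so by Stirling's formula it takes the value $x-S$ with probability at least $\alpha/\sqrt d$.

(2) Let $z=d/m$. For $0\le y\le G$,

$$\frac{\binom{n-G}{d-y}}{\binom nd}\ge\frac{(d-G)^y(m-G)^{G-y}}{n^G}\ge\Big(1-\frac Gd\Big)^G\frac{z^y}{(1+z)^G}.$$

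Multiply by $2^G\Pr[S=y]$ and sum over $y$. By Lemma B,

$$\frac{\Pr[Z=d]}{P_o}\ge\Big(1-\frac Gd\Big)^G\Big(1+\frac{(1-z)(2-z+z^2)}{2(1+z)^4}\Big)^\nu .$$

Since $2-z+z^2\ge7/4$ and $(1+z)^4\le16$, the base of the last factor is at least $1+\delta/20\ge\exp(\delta/21)$. The first factor is at least $\exp(-50\nu^2/d)\ge\exp(-\nu\delta/42)$. So the product is at least $\exp(\nu\delta/42)$, as required. ∎
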